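# An Ill-Posed Problem for Which Least-Squares Estimation Fails in $L^p$, $p\ne2$, on Every Sequence of Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seidman showed that least-squares estimates from exact data can diverge when the approximating subspaces are badly chosen. For a compact injective operator on a Hilbert space, a good choice always exists. We construct an explicit compact injective operator on the $d$-torus, with data in $L^2$, for which no choice gives convergence for all solutions in $L^p$ when $p\neq2$, even with quadratic penalties. For $1<p<\infty$, every compact injective operator from $L^p$ to a Hilbert space admits subspaces giving $L^p$ convergence on the Sobolev class $H^{r,p}$ if and only if $r\ge d|1/2-1/p|$. Above this threshold, the best $N$-dimensional subspaces for our operator have worst-case error of exact order $N^{-r/d+|1/2-1/p|}$. Operators without good subspaces also exist on every separable Banach space having a subspace without the approximation property. In $C$ and $L^1$, the heat operator on the circle is an example.

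**Key Words.** Ill-posed problems, least-squares estimation, Banach spaces, approximation property, nonconvergence, lower bounds.

## 1. Introduction

Consider the equation

$$Ax=b, \tag{1}$$

where $A$ is a compact injective linear operator from a real Banach space $\mathfrak X$ to a Hilbert space $\mathfrak Y$. Given finite-dimensional subspaces $\mathfrak X_N\subset\mathfrak X$, the *least-squares estimate* $x_N$ solves the problem

$$\text{minimize } \|Ax-b\|_{\mathfrak Y}^2\quad\text{over } x\in\mathfrak X_N. \tag{2}$$

Our data are always exact: $b=Ax^*$. The subspaces may depend on $A$ and on a class known to contain $x^*$, but not on $x^*$ itself.

Seidman (Ref. 1) showed that $\{x_N\}$ can be unbounded when $\mathfrak X$ is a Hilbert space. The divergence can be arbitrarily fast (Ref. 2), and convergence on given subspaces has been characterized (Refs. 3–5). Seidman attributed the failure to a mismatch between the subspaces and the operator, rather than to the least-squares principle. In Hilbert space this diagnosis is correct, since the singular vectors of $A$ span subspaces on which (2) converges.

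We ask whether good subspaces still exist when the error is measured in another norm, such as that of $L^p$ or the uniform norm. Sufficient conditions for convergence in Banach spaces, linking the subspaces to the operator, are given in Ref. 6. We show that no such condition can be met for certain operators, even on $L^p$ with $1<p<\infty$.

The obstruction affects more than (2). A *linear method* is a sequence of bounded linear maps $G_N:\mathfrak Y\to\mathfrak X$, with estimates $x_N=G_Nb$. Call it *data-bounded* if

$$\sup_N\|AG_N\|_{\mathfrak Y\to\mathfrak Y}<\infty. \tag{3}$$

Call it *consistent* if $Ax_N\to Ax^*$ for a dense set of $x^*\in\mathfrak X$. Under (3), this then holds for every $x^*$.

For (2), $AG_N$ is an orthogonal projection, and the method is consistent whenever the subspaces become dense. If a nonnegative quadratic form $\Omega_N$ is added to the functional in (2), the minimizer satisfies

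$$\|Ax_N\|^2+\Omega_N(x_N)=\langle Ax_N,b\rangle,$$

so again $\|AG_N\|\le1$. The same holds for Tikhonov regularization in any Hilbert space continuously embedded in $\mathfrak X$, and for convex combinations of these estimates.

Our principal results are the following.

(i) There is a compact injective $A:L^1(\mathbb T^d)\to L^2(\mathbb T^d)$ such that, for every $p\ne2$, every consistent data-bounded method gives estimates unbounded in $L^p$ for a dense $G_\delta$ set of $x^*\in L^p$. The estimates are also unbounded in the uniform norm for a dense $G_\delta$ set of $x^*\in C^r$, whenever $0\le r<d/2$.

(ii) For $1<p<\infty$, exactly $d|1/2-1/p|$ Sobolev derivatives of $x^*$ are needed to guarantee that good subspaces exist for every operator. For the operator in (i) and smoother solutions, the best subspaces lose exactly this many derivatives in the rate of convergence.

(iii) An operator admitting no convergent data-bounded method exists on every separable Banach space with a closed subspace that fails the approximation property.

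(iv) For the backward heat equation on the circle, the map $x^*\mapsto x_N$ defined by (2) has norm at least $c\log N$, in $C$ and in $L^1$, for every subspace of dimension $N$. This order is attained.

Two other obstructions are known. The space itself may lack suitable finite-rank projections; see Ref. 7 for the relation between Galerkin convergence and Schauder decompositions. Also, on a nonreflexive space such as $C[0,1]$, an injective operator may admit no regularization at all (Ref. 8). Neither occurs in (i) or (iv): the spaces $C$ and $L^p$, $p<\infty$, have bases, and Fejér means solve both problems linearly in these spaces. We know of no earlier result of type (i) on a reflexive space with a basis, nor of one of type (ii).

The proof of (i) adapts Enflo's comparison of averaged traces (Ref. 9), as developed by Davie (Ref. 10). The linking of each index to several indices at the next level follows Szankowski (Ref. 11). Approximation of the identity by operators with prescribed invariant subspaces is studied in Ref. 12. Our starting point is that (3) can be made to force an approximate invariance of this kind. The threshold in (ii) is the one for inserting a Hilbert space between the solution class and $L^p$; for that embedding question, see Ref. 13.

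## 2. Nonconvergence in $L^p$

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carry normalized Lebesgue measure, and write $\langle f,g\rangle=\int fg$. A *polynomial* is a real trigonometric polynomial. It has degree at most $m$ if its frequencies lie in $[-m,m]^d$.

**Example 2.1.** For $j\ge0$, let

$$\Gamma_j=\{2^j,\dots,2^{j+1}-1\}^d.$$

Then $\Gamma_{j+1}$ is the disjoint union of the subcubes $\Gamma_j+2^ja$, $a\in\{1,2\}^d$. Fix $2^d$ distinct numbers $\kappa_a\in[1,2)$, and put

$$\psi(n)=\kappa_a2^{-j}|n|^2\quad\text{for } n\in\Gamma_{j-1}+2^{j-1}a,\quad j\ge1. \tag{4}$$

Set $\psi(n)=0$ for all other $n$. From each pair $\pm n$ of nonzero frequencies select one, in such a way that all members of the $\Gamma_j$ are selected. For the selected $n$, define

$$\theta_n(t)=n\cdot t+\psi(n),\qquad c_n=\sqrt2\cos\theta_n,\qquad s_n=\sqrt2\sin\theta_n.$$

The functions $1,c_n,s_n$ form an orthonormal basis of $L^2$ consisting of eigenfunctions of the Laplacian.

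For $j\ge1$ and $n\in\Gamma_j$, write $n_a=n+2^ja$ and set

$$u_n=2^{-d/2}\sum_a s_{n_a},\qquad y_n=\frac{c_n+u_n}{\sqrt2},\qquad z_n=\frac{c_n-u_n}{\sqrt2}. \tag{5}$$

Call the span of $c_n$ and the $2^d$ functions $s_{n_a}$ a *block*. Distinct blocks are orthogonal, and $y_n,z_n$ are orthonormal vectors in their block. On this block, define

$$Ay_n=j^{-2}2^{-jd}y_n,\qquad Af=2^{-jd}f\quad\text{for } f\perp y_n. \tag{6}$$

Each basis function not yet used spans a block of its own, on which $A$ is multiplication by $(1+|n|)^{-d}$, where $n$ is its frequency.

Thus $A$ has an orthonormal basis of eigenfunctions $\varphi_k$, which are uniformly bounded and whose linear span is the space of polynomials. The eigenvalues $\alpha_k$ are positive and square summable. Consequently,

$$Ax=\sum_k\alpha_k\langle x,\varphi_k\rangle\varphi_k \tag{7}$$

defines a compact injective operator from $L^1$ to $L^2$. Up to a squared logarithm, it smooths by $d$ derivatives in the $L^2$ scale, so the problem is only mildly ill posed.

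In the rest of this section and in Section 3, $A$ denotes this operator. Methods may take their values in $L^1$, with the convention that $\|x\|_p=\infty$ for $x\notin L^p$.

Let $r\ge0$ and $1\le q\le\infty$. A *class of order* $(r,q)$ is a Banach space $W$, continuously embedded in $L^1$ and containing the polynomials, for which

$$\|f\|_W\le Cm^r\|f\|_q\quad\text{whenever } \deg f\le m,\quad m\ge1. \tag{8}$$

By Bernstein's inequality, the Sobolev space $H^{r,q}=(1-\Delta)^{-r/2}L^q$, $1<q<\infty$, has order $(r,q)$. The Hölder space $C^r$, with $C^0=C$, has order $(r,\infty)$. The space $L^q$ has order $(0,q)$. For $1\le p\le\infty$, put

$$\sigma=\sigma(p,q)=d\max\Big\{\frac12-\frac1p,\ \frac1q-\frac12\Big\}. \tag{9}$$

**Theorem 2.1.** Let $W$ be a class of order $(r,q)$, and suppose that $r<\sigma(p,q)$.

(a) For each $M>0$ there is $c>0$ such that every bounded linear $G:L^2\to L^1$ with $\|AG\|\le M$ satisfies

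$$\sup_{\|x\|_W\le1}\|x-GAx\|_p\ge c.$$

(b) For every consistent data-bounded method, there is a dense $G_\delta$ set of $x^*\in W$ for which

$$\sup_N\|x_N-x^*\|_p=\infty.$$

In particular, this holds for (2) on every sequence of subspaces becoming dense.

Result (i) follows by taking $W=L^p$, and then $W=C^r$ with $p=\infty$.

We first prove two lemmas, in which $r<\sigma$ is not assumed. For a bounded linear $G:L^2\to L^1$, write

$$R=I-GA,\qquad E=\sup_{\|x\|_W\le1}\|Rx\|_p.$$

For families $f=\{f_n\}$ and $g=\{g_n\}$ of polynomials, and $j\geq1$, set

$$[f,g]_j=2^{-jd}\sum_{n\in\Gamma_j}\langle Rf_n,g_n\rangle,\qquad \tau_j=[c,c]_j.$$

Constants $C$ are independent of $G$ and of the levels involved. By (8),

$$|\tau_j|\le CE\,2^{jr}. \tag{10}$$

**Lemma 2.1.** For $j\ge1$,

$$|[c,u]_j|+|[u,c]_j|+|[u,u]_j-\tau_{j+1}|\le CE\,2^{j(r-\sigma)}. \tag{11}$$

**Proof.** Each of the three quantities is a finite sum $S=\sum_i\langle Rf_i,g_i\rangle$. Associate with it the kernel $k(t,v)=\sum_if_i(t)g_i(v)$. The first kernel is

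$$2^{-jd-d/2}\sum_{n\in\Gamma_j}\sum_a c_n(t)s_{n_a}(v),$$

and the second is its transpose. The $n_a$ enumerate $\Gamma_{j+1}$, so the third is

$$2^{-(j+1)d}\sum_{n\in\Gamma_j}\Big\{\sum_{a\ne a'}s_{n_a}(t)s_{n_{a'}}(v)-2\sum_a\cos\big(\theta_{n_a}(t)+\theta_{n_a}(v)\big)\Big\}.$$

We claim that all three satisfy

$$\|k\|_\infty\le C2^{-jd/2}. \tag{12}$$

Split $\Gamma_j$ into its subcubes $\Gamma'=\Gamma_{j-1}+2^{j-1}a''$, and express the sines and cosines by exponentials. By (4), $2^{jd}k(t,v)$ becomes a combination of boundedly many sums

$$\sum_{n\in\Gamma'}\exp i\big(\lambda2^{-j-1}|n|^2+\xi\cdot n\big),\qquad \xi\in\mathbb R^d, \tag{13}$$

with bounded coefficients. Up to sign, $\lambda$ is one of the numbers

$$2\kappa_{a''}\pm\kappa_a,\qquad \kappa_a+\kappa_{a'},\qquad \kappa_a-\kappa_{a'}\ \ (a\ne a').$$

These form a finite set that does not contain zero.

Van der Corput's estimate (Ref. 14, Chapter V) states that, if $\phi$ is real and $\phi''$ is a constant $\rho\neq0$, then the sum of $e^{i\phi(\nu)}$ over at most $m$ consecutive integers has modulus at most

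$$C\big(m|\rho|^{1/2}+|\rho|^{-1/2}\big).$$

The sum (13) is a product of $d$ such sums, with $m\le2^j$ and $\rho=\lambda2^{-j}$. It is therefore $O(2^{jd/2})$ uniformly in $\xi$, which proves (12).

Next, let $V$ be a product of de la Vallée-Poussin kernels that reproduces, under convolution, all polynomials of degree at most $2^{j+2}$. We may take

$$\deg V\le2^{j+3},\qquad \|V\|_\ell\le C2^{jd(1-1/\ell)}\quad(1\le\ell\le\infty).$$

Write $V_v=V(\cdot-v)$. Since $V*g_i=g_i$ and $V*f_i=f_i$,

$$S=\int\langle R\,k(\cdot,v),V_v\rangle\,dv=\int\langle RV_t,k(t,\cdot)\rangle\,dt.$$

Apply Hölder's inequality, (8) and (12) to each integral. The first gives

$$|S|\le CE\,2^{jr}\,2^{-jd/2}\,2^{jd/p},$$

and the second gives

$$|S|\le CE\,2^{jr}\,2^{jd(1-1/q)}\,2^{-jd/2}.$$

The smaller of these two bounds is (11). ∎

**Lemma 2.2.** Suppose that $\|AG\|\le M$, and put

$$\beta_L=2^{-Ld}\sum_{n\in\Gamma_L}\langle AGz_n,z_n\rangle.$$

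For $1\le J\le L$,

$$1-\beta_L\le\tau_J+\frac{4M}{J}+CE\sum_{j=J}^{L}2^{j(r-\sigma)}. \tag{14}$$

Moreover, $\beta_L\to0$ as $L\to\infty$. If $G$ has rank at most $N$, then $|\beta_L|\le MN2^{-Ld}$.

**Proof.** Let $n\in\Gamma_j$. By (7), $\langle x,z_n\rangle=2^{jd}\langle Ax,z_n\rangle$ for every $x\in L^1$. Together with (6), this gives

$$\langle GAy_n,z_n\rangle=j^{-2}\langle AGy_n,z_n\rangle,\qquad \langle GAz_n,z_n\rangle=\langle AGz_n,z_n\rangle.$$

Since $y_n$ and $z_n$ are orthonormal, it follows that

$$|[y,z]_j|\le Mj^{-2},\qquad [z,z]_j=1-\beta_j. \tag{15}$$

Put $\varepsilon_j=E2^{j(r-\sigma)}$. Expanding by (5) and applying Lemma 2.1, we obtain

$$2[y,z]_j=\tau_j-\tau_{j+1}+O(\varepsilon_j),\qquad [y,z]_j+[z,z]_j=\tau_j+O(\varepsilon_j).$$

By (15), therefore,

$$\tau_{j+1}\le\tau_j+2Mj^{-2}+C\varepsilon_j,\qquad 1-\beta_L\le\tau_L+ML^{-2}+C\varepsilon_L.$$

Sum the first inequality over $J\le j<L$, add the second, and use $\sum_{j\ge J}j^{-2}\le2/J$. This proves (14).

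The $z_n$ are uniformly bounded, so for $n\in\Gamma_L$,

$$|\langle AGz_n,z_n\rangle|=2^{-Ld}|\langle Gz_n,z_n\rangle|\le C2^{-Ld}\|G\|_{L^2\to L^1}.$$

Hence $\beta_L\to0$. If $G$ has rank at most $N$, then $AG$ has trace norm at most $MN$, which gives the last assertion. ∎

**Proof of Theorem 2.1.** Since $r<\sigma$, letting $L\to\infty$ in (14) gives

$$1\le\tau_J+4M/J+CE\,2^{-J(\sigma-r)},\qquad J\ge1. \tag{16}$$

Fixing $J\ge8M$ and using (10) proves (a).

For (b), let $R_N$ and $E_N$ correspond to $G_N$, and let $M$ bound the norms in (3). Suppose that $\sup_NE_N<\infty$. By (16), there is a single $J$ such that $\tau_J\ge1/2$ for every $N$.

On the other hand, consistency gives, for every polynomial $f$ and every $k$,

$$\langle R_Nf,\varphi_k\rangle=\alpha_k^{-1}\langle AR_Nf,\varphi_k\rangle\to0.$$

Each $c_n$ is a finite combination of the $\varphi_k$, so $\tau_J\to0$ as $N\to\infty$. This contradiction shows that $\sup_NE_N=\infty$.

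Finally, the sets

$$\{x\in W:\ \sup_N\|R_Nx\|_p\le m\},\qquad m=1,2,\dots,$$

are convex and symmetric. They are closed, because $\|\cdot\|_p$ is lower semicontinuous on $L^1$. If one had an interior point, it would contain a ball about zero, and $\{E_N\}$ would be bounded. Baire's theorem now gives (b). ∎

## 3. Exact Loss of Smoothness

The exponent (9) cannot be improved by any other choice of operator.

**Theorem 3.1.** Let $1<p,q<\infty$ and $r\ge\max\{0,d/q-d/p\}$, so that $H^{r,q}\subset L^p$. The following are equivalent.

(a) $r\ge\sigma(p,q)$.

(b) For every compact injective linear operator $B$ from $L^p$ to a Hilbert space, there is an increasing sequence of finite-dimensional subspaces, with dense union, on which the least-squares estimates converge to $x^*$ in $L^p$ for every $x^*\in H^{r,q}$.

(c) For the operator of Example 2.1, some data-bounded linear method converges to $x^*$ in $L^p$ for every $x^*\in H^{r,q}$.

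If $L^p$ and $H^{r,q}$ are replaced by $C$ and $C^r$, then (b) and (c) hold for $r>d/2$ and fail for $0\le r<d/2$.

**Proof.** Statement (b) implies (c). A method as in (c) converges on the polynomials and is therefore consistent. Theorem 2.1(b) then gives (a).

Assume (a), and put

$$\gamma=d(1/2-1/p)_+,\qquad \gamma'=d(1/q-1/2)_+.$$

Then

$$\gamma+\gamma'=\max\{0,\ \sigma,\ d/q-d/p\}\le r,$$

and the Sobolev embedding theorem gives

$$H^{r,q}\subset H^{\gamma,2}\subset L^p. \tag{17}$$

We now use the classical singular vector argument. The restriction of $B$ to the Hilbert space $H^{\gamma,2}$ is compact and injective. Hence this space has an orthonormal basis $\{e_k\}$ for which the $Be_k$ are nonzero and mutually orthogonal. Take

$$\mathfrak X_N=\operatorname{sp}\{e_1,\dots,e_N\}.$$

For $x^*\in H^{\gamma,2}$, the least-squares estimate is the $N$th partial sum of the expansion of $x^*$ in this basis. It converges in $H^{\gamma,2}$, and so in $L^p$. Since $H^{\gamma,2}$ is dense in $L^p$, this proves (b).

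In the uniform case with $r>d/2$, replace (17) by $C^r\subset H^{\gamma,2}\subset C$, where $d/2<\gamma<r$. For $r<d/2$, apply Theorem 2.1(b) with $p=q=\infty$. ∎

Above the threshold, the same number of derivatives is lost from the rate of convergence.

**Theorem 3.2.** Let $1<p\le\infty$, $\sigma=d|1/2-1/p|$, and $r>\sigma$. Take $W=H^{r,p}$ if $p<\infty$, and $W=C^r$ if $p=\infty$. For the operator of Example 2.1, let $Q_Fx$ be the least-squares estimate of $x$ in a subspace $F\subset L^p$. There are $c,C>0$ such that, for all $N\ge1$,

$$cN^{-(r-\sigma)/d}\le\inf_{\dim F\le N}\ \sup_{\|x\|_W\le1}\|x-Q_Fx\|_p\le CN^{-(r-\sigma)/d}. \tag{18}$$

The lower bound also holds, with $c$ depending on $M$, for every bounded linear $G$ of rank at most $N$ with $\|AG\|\le M$.

**Proof.** Let $G$ be as in the last sentence. Fix $J\ge\max\{1,8M\}$, and let $L\ge J$ be the least integer with $2^{Ld}\ge4MN$. Then $|\beta_L|\le1/4$ and $2^{Ld}\le CN$. By (10) and (14),

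$$\frac14\le CE\big(2^{Jr}+2^{L(r-\sigma)}\big)\le CE\,N^{(r-\sigma)/d}.$$

This proves the lower bound; least squares is the case $M=1$.

For the upper bound, let $m\ge1$, and let $F$ be the sum of the blocks that contain a basis function of frequency $|n|\le m$. Then $\dim F\le Cm^d$. Since $F$ is spanned by eigenfunctions of $A$, (7) shows that $Q_F$ is the $L^2$-orthogonal projection onto $F$.

The space $F$ is also spanned by members of the basis $\{1,c_n,s_n\}$. Thus $x-Q_Fx$ consists of some of the terms with $|n|>m$ in the expansion of $x$ in that basis. For $2\le p<\infty$, this gives

$$\|x-Q_Fx\|_p\le C\|x-Q_Fx\|_{H^{\sigma,2}}\le Cm^{\sigma-r}\|x\|_{H^{r,2}}\le Cm^{\sigma-r}\|x\|_W.$$

For $1<p<2$, it gives

$$\|x-Q_Fx\|_p\le\|x-Q_Fx\|_2\le m^{\sigma-r}\|x\|_{H^{r-\sigma,2}}\le Cm^{\sigma-r}\|x\|_W.$$

For $p=\infty$, Jackson's theorem gives

$$\sum_{|n|>\ell}|\hat x(n)|^2\le C\ell^{-2r}\|x\|_W^2,\qquad \ell\ge1.$$

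The Cauchy–Schwarz inequality on dyadic shells then yields

$$\|x-Q_Fx\|_\infty\le C\sum_{|n|>m}|\hat x(n)|\le Cm^{d/2-r}\|x\|_W.$$

Choose $m$ to be a small constant multiple of $N^{1/d}$. For the finitely many $N$ where this makes $m<1$, take $F=\{0\}$. ∎

The loss in (18) is not caused by a lack of information. By (7), each Fourier coefficient of $x$ is a bounded linear functional of $Ax$. The de la Vallée-Poussin means of $x$ therefore give a linear method of rank at most $N$, with error $O(N^{-r/d})$ on the same unit ball.

## 4. Nonconvergence in Other Banach Spaces

Recall that a Banach space has the *approximation property* if its identity can be approximated by finite-rank operators, uniformly on each compact set. By Grothendieck's criterion (Ref. 15, Vol. I, Theorem 1.e.4), a space $Z$ fails this property exactly when there are unit vectors $\xi_k\in Z$, unit functionals $f_k\in Z^*$, and summable $\lambda_k\ge0$ such that

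$$\sum_k\lambda_kf_k(x)\xi_k=0\quad\text{for all } x\in Z,\qquad \sum_k\lambda_kf_k(\xi_k)=1. \tag{19}$$

**Theorem 4.1.** Let $\mathfrak X$ be a separable Banach space with a closed subspace $Z$ that fails the approximation property. There are a Hilbert space $\mathfrak Y$ and a compact injective $A:\mathfrak X\to\mathfrak Y$, with dense range, such that every consistent data-bounded method has $\sup_N\|x_N\|=\infty$ for a dense $G_\delta$ set of $x^*\in\mathfrak X$.

By Szankowski's theorem (Ref. 11; Ref. 15, Vol. II, Section 1.g), such a subspace exists unless $\mathfrak X$ has type $2-\varepsilon$ and cotype $2+\varepsilon$ for every $\varepsilon\in(0,1)$. The theorem therefore covers every separable space containing $c_0$ or some $\ell^p$ with $p\ne2$.

**Proof.** Extend the functionals in (19) to $\mathfrak X$, preserving their norms. Let $\{g_i\}_{i\ge1}$ be a sequence of unit functionals that separates the points of $\mathfrak X$ and includes every $f_k$. Define $U,B:\mathfrak X\to\ell^2$ and $V:\ell^2\to Z$ by

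$$Ux=\big(\lambda_k^{1/2}f_k(x)\big)_k,\qquad Bx=\big(2^{-i}g_i(x)\big)_i,\qquad Va=\sum_k\lambda_k^{1/2}a_k\xi_k.$$

These operators are compact, $B$ is injective, and $BV$ is of trace class.

Let $\Pi$ be the orthogonal projection of $\ell^2$ onto $(\ker V)^\perp$. By (19), $VUV=0$. Hence

$$V\Pi=V,\qquad \Pi UV=0. \tag{20}$$

Set

$$Ax=(\Pi Ux,\ Bx),$$

and let $\mathfrak Y$ be the closure of the range of $A$ in $\ell^2\oplus\ell^2$. Then $A$ is compact and injective, and $AV=(0,BV)$ is of trace class.

Given a consistent data-bounded method, put $K_N=G_NA$. The operator $UK_NV=UG_N(AV)$ is of trace class. Let $\pi_1$ denote the first coordinate map on $\mathfrak Y$. By (20) and cyclicity of the trace,

$$\sum_k\lambda_kf_k(K_N\xi_k)=\operatorname{tr}(UK_NV)=\operatorname{tr}(\Pi UK_NV)=\operatorname{tr}\big(\pi_1(AG_N)AV\big). \tag{21}$$

The operators $AG_N$ are uniformly bounded and converge strongly to the identity of $\mathfrak Y$. Thus $(AG_N)AV\to AV$ in trace norm. Since $\pi_1AV=0$, the quantity (21) tends to zero.

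Consistency also gives $BK_N\xi_k\to B\xi_k$, and hence $f_k(K_N\xi_k)\to f_k(\xi_k)$ for each $k$. If $\{\|K_N\|\}$ were bounded, dominated convergence and (19) would make (21) tend to one. Therefore $\sup_N\|K_N\|=\infty$, and the Banach–Steinhaus theorem completes the proof. ∎

In particular, such a space embeds compactly and densely in a Hilbert space in such a way that no sequence of finite-dimensional subspaces becoming dense has orthogonal projections uniformly bounded in $\mathfrak X$.

## 5. Nonconvergence for the Heat Equation

The preceding operators were built for the purpose. In $C$ and $L^1$, a classical problem already defeats (2). Fix $T>0$, write $e_k(t)=e^{ikt}$, and now let $A$ be the heat operator on the circle:

$$Ae_k=e^{-Tk^2}e_k,\qquad \mathfrak Y=L^2(\mathbb T).$$

We use the averaging argument familiar from the Kharshiladze–Lozinski theorem. We also use the inequality of McGehee, Pigno and Smith (Ref. 16): there is an absolute constant $c_0>0$ such that, for integers $k_1<\dots<k_n$ and complex $a_l$,

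$$\Big\|\sum_{l=1}^na_le_{k_l}\Big\|_1\ge c_0\sum_{l=1}^n\frac{|a_l|}{l}. \tag{22}$$

**Theorem 5.1.** Let $\mathfrak X$ be $C(\mathbb T)$ or $L^1(\mathbb T)$. There is $c=c(T)>0$ such that, for every subspace $F\subset\mathfrak X$ of finite dimension $N\ge2$, the least-squares projection satisfies

$$\|Q_F\|_{\mathfrak X\to\mathfrak X}\ge c\log N. \tag{23}$$

Consequently, on any sequence of subspaces of unbounded dimension, the estimates (2) are unbounded for a dense $G_\delta$ set of $x^*\in\mathfrak X$.

**Proof.** Write $Q=Q_F$ and $\Lambda=\|Q\|\ge1$. Let $P$ be the orthogonal projection of $L^2$ onto $AF$, so that $AQ=PA$. Extend these operators complex linearly, and let $P_{lk}$ and $Q_{lk}$ be the $l$th Fourier coefficients of $Pe_k$ and $Qe_k$. Then

$$P_{lk}=e^{-T(l^2-k^2)}Q_{lk},\qquad |Q_{lk}|\le2\Lambda.$$

Since $P$ is Hermitian, it follows that

$$|P_{lk}|\le2\Lambda e^{-T|l^2-k^2|}\le2\Lambda e^{-T(|l|+|k|)}\quad\text{for } |l|\ne|k|. \tag{24}$$

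Put $\mu_k=P_{kk}=Q_{kk}$. These numbers lie in $[0,1]$ and have sum $N$. They satisfy $\mu_{-k}=\mu_k$, because $P$ commutes with complex conjugation.

For $k\ge1$, let $P_k$ be the compression of $P$ to $\operatorname{sp}\{e_k,e_{-k}\}$. From $P^2=P$ and (24),

$$\operatorname{tr}(P_k-P_k^2)=\sum_{|l|\ne k}\big(|P_{lk}|^2+|P_{l,-k}|^2\big)\le C\Lambda^2e^{-2Tk}.$$

Each eigenvalue $\omega$ of $P_k$ lies in $[0,1]$, and so within $2\omega(1-\omega)$ of $\{0,1\}$. Also, $\operatorname{tr}P_k=2\mu_k$. Hence, if $\nu_k$ is a point of $\{0,\frac12,1\}$ nearest to $\mu_k$,

$$|\mu_k-\nu_k|\le\min\{1,\ C\Lambda^2e^{-2T|k|}\}.$$

Taking $C\ge1$ makes this true for $k=0$ as well. Since $\min\{1,a\}\le\sqrt a$,

$$\sum_k|\mu_k-\nu_k|\le C_1\Lambda. \tag{25}$$

The number $n$ of nonzero $\nu_k$ is therefore finite, and $n\ge N-C_1\Lambda$.

Let $S_h$ denote translation by $h$. The operator

$$x\mapsto\int S_{-h}QS_hx\,dh$$

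has norm at most $\Lambda$ on $\mathfrak X$ and sends $e_k$ to $\mu_ke_k$. It is thus convolution with the real continuous function $\Phi=\sum_k\mu_ke_k$. On both $C$ and $L^1$, its norm is $\|\Phi\|_1$. By (22) and (25),

$$\frac{c_0}{2}\log(n+1)\le\Big\|\sum_k\nu_ke_k\Big\|_1\le\|\Phi\|_1+C_1\Lambda\le(1+C_1)\Lambda.$$

Either $n\ge N/2$ or $C_1\Lambda\ge N/2$, and each alternative gives (23). The last assertion follows from the Banach–Steinhaus theorem. ∎

The order in (23) is attained when $F$ is the space of polynomials of degree at most $m$, since $Q_F$ is then the $m$th Fourier partial sum.

## 6. Discussion

In Ref. 1, divergence can be cured by changing the subspaces. For Example 2.1, no change of subspaces or of quadratic penalty restores convergence on all of $L^p$, $p\ne2$. Theorem 2.1, applied with $W=C$ and $p=2+1/k$, shows that every consistent data-bounded method gives, for a generic continuous solution, estimates unbounded in all the spaces $L^p$ with $p>2$ at once. In three dimensions, even continuous differentiability of the solution does not ensure that the estimates are uniformly bounded.

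Convergent linear methods do exist for that example, but any that converges on all of $L^p$, $p\ne2$, must have $\|AG_N\|\to\infty$. Otherwise a subsequence would contradict Theorem 2.1. The factor $j^{-2}$ in (6) cannot simply be omitted. Without it, $\|Ax\|_2$ is equivalent to a Sobolev norm, and Fejér means are both convergent and data-bounded. Fejér means also have both properties for the heat equation, so Theorem 5.1 does not extend to all data-bounded methods.

Our results do not cover nonquadratic penalties, or rules that select the subspace or the stopping index from the data. They also leave one exponent undecided: for uniform convergence on Hölder classes, Theorem 3.1 does not settle the case $r=d/2$.
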